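# Approximating Non-Negative Submodular Functions Everywhere: A Tight Linear Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Goemans, Harvey, Iwata and Mirrokni showed that $\mathrm{poly}(n)$ value queries determine a non-negative, monotone, submodular function on $n$ elements, at every set, up to a factor $O(\sqrt n\log n)$. For non-negative submodular functions that need not be monotone, they proved a lower bound of $\Omega(\sqrt{n/\log n})$. The best earlier upper bound that we know for this class is $O(n^2)$.

We show that the right factor for this class is $\Theta(n)$. We construct functions on which no algorithm, even a randomized one, achieves a factor $o(n)$ with polynomially many queries. We match this with a deterministic polynomial-time algorithm that has factor $2(n+1)$ and whose output is again submodular.

We also determine how the factor trades off against the number of queries. For $2\le\alpha\le n$, approximating a non-negative submodular function everywhere within a factor $\alpha$ takes $\alpha^{\Theta(n/\alpha)}$ queries, up to a factor polynomial in $n$.

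## 1 Introduction

Write $[n]=\{1,\dots,n\}$ and $\bar S=[n]\setminus S$. This paper concerns functions $f:2^{[n]}\to\mathbb R_+$ that are *submodular*, that is,

$$f(S)+f(T)\ \ge\ f(S\cup T)+f(S\cap T)\qquad\forall S,T\subseteq[n].\tag{1}$$

It is standard that (1) need only be checked locally. With $S+a$ denoting $S\cup\{a\}$, it is equivalent to

$$f(S+a)+f(S+b)\ \ge\ f(S)+f(S+a+b)\qquad\forall S\text{ and distinct }a,b\notin S.\tag{2}$$

A function is *monotone* if adding an element never lowers its value. We do not assume that $f$ is monotone. An algorithm learns about $f$ only through *value queries*: it names a set $S$ and is told $f(S)$.

### 1.1 Background

Goemans, Harvey, Iwata and Mirrokni [9] asked how accurately a few queries can predict all $2^n$ values of a submodular function. For monotone functions they obtained a factor $O(\sqrt n\log n)$, by inscribing an ellipsoid in a symmetrized polymatroid, and they proved this optimal up to logarithms. Without monotonicity they gave a slightly stronger lower bound, $\Omega(\sqrt{n/\log n})$, and no algorithm.

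The non-monotone case includes the cut functions of directed graphs and hypergraphs. It also includes $F-\min F$ for every submodular function $F$. An approximation of that function tells us, for every set, how far it is from minimizing $F$.

Ellipsoids centered at the origin cannot handle such functions. A seminorm that vanishes on the all-ones vector takes equal values on the characteristic vectors of $S$ and $\bar S$. It therefore cannot approximate the cut function of a single arc within any finite factor.

### 1.2 Contributions

We ask whether some other method extends the bound of [9] to all non-negative submodular functions, and if not, what the true bound is.

**Problem 1** *Given value queries to a non-negative submodular function $f$ on $[n]$, output a function $\hat f$, to be evaluated without further queries, with $\hat f(S)\le f(S)\le\alpha\,\hat f(S)$ for every $S\subseteq[n]$. How many queries does a given factor $\alpha$ require?*

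A randomized algorithm must meet this guarantee with probability at least $2/3$ on every input. Our results are as follows.

- For $2\le\alpha\le n/8000$, every randomized algorithm with factor $\alpha$ makes at least $\frac1{12}\alpha^{\lfloor n/(8000\alpha)\rfloor/7}$ queries (Theorem 9). In particular, polynomially many queries force $\alpha=\Omega(n)$.
- A deterministic polynomial-time algorithm achieves $\alpha=2(n+1)$ (Theorem 6).
- For $2\le\alpha\le n$, a deterministic algorithm achieves factor $\alpha$ with $\alpha^{O(n/\alpha)}\mathrm{poly}(n)$ queries (Corollary 8).

Thus the non-monotone lower bound of [9] can be raised from $\sqrt{n/\log n}$ to $n$, and no further. For every sufficiently large constant $C$, the best factor attainable with $n^C$ queries is $\Theta(n/C)$ as $n\to\infty$.

The output of the polynomial-time algorithm has a simple form. When $f(\emptyset)=f([n])=0$, it is

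$$\hat f(S)\ =\ \frac12\sum_{a\in S}\ \max_{b\notin S}\,p^b_a\ +\ \frac12\sum_{b\notin S}\ \max_{a\in S}\,q^a_b\tag{3}$$

for non-negative numbers $p^b_a$ and $q^a_b$, where an empty maximum is $0$. This is the cut function of a directed hypergraph with $O(n^2)$ hyperarcs. It takes the place of the root-linear functions of [9].

Section 7 gives two applications. We obtain a tight query bound for constrained minimization, and we extend the linear factor to submodular functions on $\{0,\dots,L\}^n$, with no dependence of the factor on $L$.

### 1.3 Related work

The closest algorithmic result is due to Devanur, Dughmi, Schwartz, Sharma and Singh [6]. When $f(\emptyset)=f([n])=0$, they approximate $f$ within $n^2/4$ by the cut function of a directed graph, and they show that directed graphs can do no better. Their arc weights are the values, at pairs of singletons, of the function $g$ that we use in Section 3. The same weights appear in work on decomposable minimization [1] and on sparsification [13].

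For *symmetric* functions, [6] obtains a factor $n-1$. Balcan, Harvey and Iwata [4] show that such functions are within $\sqrt n$ of the square root of a quadratic form.

For monotone functions, Svitkina and Fleischer [17] sharpened the lower bound of [9] to $\Omega(\sqrt{n/\log n})$. Later work treats learning from random examples [3], succinct representations [2], faster algorithms [5] and curvature [12]. Our results do not change the bounds for monotone or symmetric functions.

Our lower bound uses the hidden-set method of [9, 17], and the matroid rank functions of [9] are among its ingredients. What is new is the way they are combined. Our algorithms use Fujishige's minimum-norm base [7]. The comparison between two such bases in Lemma 3 is a form of the known monotonicity of parametric submodular minimization; see Topkis [18] and Iwata, Murota and Shigeno [11].

### 1.4 Approach

Both bounds treat $f$ as a function of two sets: elements that are in $S$, and elements that are not.

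For the lower bound, split $[n]$ into parts $A$ and $B$. If $\rho$ is non-negative, monotone and submodular, then

$$S\ \mapsto\ \rho(S\cap A)\cdot\rho(B\setminus S)$$

is submodular. Hiding a set in each factor squares the monotone lower bound, which suggests a bound of $n/\log n$. To reach $n$, we cancel most of the product at the hidden set, by a correction that a typical query does not see. The correction violates submodularity slightly, and a second product with a small coefficient repairs it.

For the algorithms, we force one element out of $S$ and obtain a monotone function of the elements forced in. We do the same with the two roles exchanged, and record the minimum-norm base of each of these $2n$ functions. The coordinatewise *maximum* of the relevant bases still gives a lower bound on $f(S)$. A peeling argument shows that the two lower bounds obtained in this way cannot both be too small.

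## 2 Mathematical Preliminaries

We write $x^+=\max\{x,0\}$ and $w(X)=\sum_{a\in X}w_a$. The expression $\mathbf 1[\cdot]$ is $1$ if the enclosed condition holds and $0$ otherwise. Running times count queries and arithmetic operations.

**Submodular functions.** A non-negative submodular function is subadditive, by (1). A non-decreasing concave function of a monotone submodular function is submodular [14]. A submodular function can be minimized in strongly polynomial time [10, 16].

**Minimum-norm bases.** Call $r:2^W\to\mathbb R$ a *polymatroid function* if it is monotone and submodular and $r(\emptyset)=0$. A *base* of $r$ is a vector $w\in\mathbb R_+^W$ with $w(X)\le r(X)$ for all $X\subseteq W$ and $w(W)=r(W)$.

**Lemma 1 (Fujishige [7, 8])** *Let $w$ be the base of least Euclidean norm of a polymatroid function $r$. For every $\theta$, the set $U=\{a:w_a\le\theta\}$ satisfies $w(U)=r(U)$. The vector $w$ can be computed with polynomially many submodular minimizations.*

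**Directed hypergraphs.** A *hyperarc* is a pair $(X,Y)$ of disjoint non-empty sets. It is *cut* by $S$ if $S$ meets $X$ and $\bar S$ meets $Y$. Given hyperarcs with non-negative weights, the total weight cut by $S$ is a submodular function of $S$.

**Normalization.** Call $f$ *normalized* if it vanishes on the empty set and on the whole ground set. The next lemma, proved in Appendix A.1, lets us assume this at the cost of two extra elements.

**Lemma 2** *For every non-negative submodular $f$ on $[n]$, there is a normalized non-negative submodular $f^+$ on $[n+2]$ with $f^+(Z\cup\{n+1\})=f(Z)$ for all $Z\subseteq[n]$. A query to $f^+$ can be answered with three queries to $f$.*

## 3 Separating Sets and Minimum-Norm Bases

Throughout this section $f$ is normalized, non-negative and submodular. Section 3.1 derives a family of polymatroid functions from $f$. Section 3.2 proves two general lemmas, and Section 3.3 defines the weights used by both algorithms.

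### 3.1 The separation function

For disjoint $X,Y\subseteq[n]$, let

$$g(X,Y)\ =\ \min\{f(S):X\subseteq S\subseteq[n]\setminus Y\}.$$

Each value of $g$ is computed by one submodular minimization. We use the following properties.

**(G1)** The function $g$ is monotone in each argument, $g(\emptyset,Y)=g(X,\emptyset)=0$, and $g(S,\bar S)=f(S)$.

**(G2)** $g(X,Y)+g(X',Y')\ \ge\ g(X\cup X',\,Y\cap Y')+g(X\cap X',\,Y\cup Y')$.

**(G3)** The functions $g(\cdot,Y)$ on $[n]\setminus Y$ and $g(X,\cdot)$ on $[n]\setminus X$ are polymatroid functions. In particular, $g$ is subadditive in each argument.

**(G4)** If $Y\subseteq Y'$, then $g(\cdot,Y')-g(\cdot,Y)$ is monotone on the subsets of $[n]\setminus Y'$. The same holds with the two arguments exchanged.

Property (G1) is immediate. For (G2), apply (1) to the two sets attaining the minima on the left. Their union and intersection are feasible for the two terms on the right. This is the inequality satisfied by Schrijver's linking functions [15].

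Taking $Y=Y'$ or $X=X'$ in (G2) gives (G3). Taking $X\subseteq X'$ and $Y\subseteq Y'$ gives (G4).

### 3.2 Comparison and peeling

The first lemma says that larger marginal values give a larger minimum-norm base in every coordinate.

**Lemma 3** *Let $r$ and $r'$ be polymatroid functions on $W$ and $W'\subseteq W$, with minimum-norm bases $w$ and $w'$. If $r'-r$ is monotone on the subsets of $W'$, then $w_a\le w'_a$ for all $a\in W'$.*

**Proof.** Fix $\theta$. Let $U=\{a\in W:w_a\le\theta\}$, $U'=\{a\in W':w'_a\le\theta\}$ and $Z=U'\setminus U$. Then

$$\begin{aligned}
w(Z)&\le r(U\cup U')-r(U)&&\text{(Lemma 1)}\\
&\le r(U')-r(U\cap U')&&\text{(submodularity)}\\
&\le r'(U')-r'(U\cap U')&&\text{(hypothesis)}\\
&\le w'(Z)&&\text{(Lemma 1).}
\end{aligned}$$

Every $a\in Z$ has $w_a>\theta\ge w'_a$, so $Z$ is empty. Taking $\theta=w'_a$ gives $w_a\le w'_a$. $\square$

The second lemma bounds a function of two sets in terms of its values when one set is a singleton.

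**Lemma 4** *Let $\mathcal X$ and $\mathcal Y$ be finite sets with non-negative weights $\pi$ and $\kappa$, and let $\lambda\ge0$. Let $\gamma:2^{\mathcal X}\times2^{\mathcal Y}\to\mathbb R_+$ be subadditive in each argument and zero when either argument is empty. Suppose that for all $a\in\mathcal X$, $b\in\mathcal Y$ and non-empty $X,Y$,*

$$\gamma(X,\{b\})\le\lambda\max_{a'\in X}\pi_{a'}\qquad\text{and}\qquad\gamma(\{a\},Y)\le\lambda\max_{b'\in Y}\kappa_{b'}.$$

*Then $\gamma(X,Y)\le\lambda\,(\pi(X)+\kappa(Y))$ for all $X$ and $Y$.*

**Proof.** We use induction on $|X|+|Y|$, and may assume that both sets are non-empty. Choose an element of largest weight among those of $X$ and $Y$ together. By symmetry, suppose that it is $b\in Y$. Then $\gamma(X,\{b\})\le\lambda\max_{a\in X}\pi_a\le\lambda\kappa_b$. Hence $\gamma(X,Y)\le\gamma(X,Y\setminus\{b\})+\lambda\kappa_b$, and induction applies. $\square$

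### 3.3 The weights of a set

Let $p^J$ be the minimum-norm base of $g(\cdot,J)$, and let $q^I$ be that of $g(I,\cdot)$. Fix an integer $c\ge1$. Given $S\subseteq[n]$, define

$$\pi_a=\max_{J\subseteq\bar S,\ |J|\le c}p^J_a\quad(a\in S),\qquad\qquad\kappa_b=\max_{I\subseteq S,\ |I|\le c}q^I_b\quad(b\in\bar S).\tag{4}$$

These weights depend on $S$. Once the bases indexed by sets of size at most $c$ are stored, the weights of any $S$ can be found without queries.

**Lemma 5** *The weights (4) have the following properties.*

*(a) $\pi(S)\le f(S)$ and $\kappa(\bar S)\le f(S)$.*

*(b) Let $X\subseteq S$ and $Y\subseteq\bar S$ be non-empty. If $|Y|\le c$, then $g(X,Y)\le(n-1)\max_{a\in X}\pi_a$. If $|X|\le c$, then $g(X,Y)\le(n-1)\max_{b\in Y}\kappa_b$.*

**Proof.** We prove the statements about $\pi$; those about $\kappa$ are symmetric.

By (G4) and Lemma 3, $p^J_a\le p^{\bar S}_a$ whenever $J\subseteq\bar S$ and $a\in S$. Thus $\pi(S)\le p^{\bar S}(S)=g(S,\bar S)=f(S)$, which is (a).

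For (b), let $\theta=\max_{a\in X}\pi_a$ and $U=\{a\notin Y:p^Y_a\le\theta\}$. Since $|Y|\le c$, we have $X\subseteq U$. Lemma 1 gives $g(X,Y)\le g(U,Y)=p^Y(U)\le(n-1)\theta$. $\square$

## 4 A Linear Factor in Polynomial Time

Our first algorithm takes $c=1$. It normalizes $f$, computes the bases $p^b=p^{\{b\}}$ and $q^a=q^{\{a\}}$ for all elements $a$ and $b$, and returns the function (3).

**Theorem 6** *Given a non-negative submodular function $f$ on $[n]$, a deterministic polynomial-time algorithm finds a submodular function $\hat f$ with $\hat f\le f\le2(n+1)\hat f$. If $f$ is normalized, the factor improves to $2(n-1)$, and $\hat f$ is the cut function of a directed hypergraph with at most $2n(n-1)$ hyperarcs.*

**Proof.** Suppose first that $f$ is normalized. The function (3) equals $\frac12(\pi(S)+\kappa(\bar S))$, so it is at most $f(S)$ by Lemma 5(a). By Lemma 5(b), we may apply Lemma 4 with $\mathcal X=S$, $\mathcal Y=\bar S$, $\gamma=g$ and $\lambda=n-1$. This gives $f(S)=g(S,\bar S)\le2(n-1)\hat f(S)$.

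For the hypergraph, let $Y_{a,\theta}=\{b\ne a:p^b_a>\theta\}$. Then

$$\mathbf 1[a\in S]\cdot\max_{b\notin S}p^b_a\ =\ \int_0^\infty\mathbf 1[\,a\in S\text{ and }\bar S\text{ meets }Y_{a,\theta}\,]\,d\theta.$$

As $\theta$ varies, $Y_{a,\theta}$ takes at most $n-1$ non-empty values. The right side is therefore the cut function of at most $n-1$ weighted hyperarcs. The terms of the second sum in (3) are treated in the same way.

For general $f$, approximate the function $f^+$ of Lemma 2 and evaluate the result at $S\cup\{n+1\}$. The running time is polynomial by Lemma 1. $\square$

## 5 Smaller Factors with More Queries

With the bases for all sets of size at most $c$, we can peel off $c$ elements at a time. The heaviest block on each side needs separate treatment, so we also store $g(I,J)$ for all disjoint $I,J$ of size at most $c$.

**Theorem 7** *Let $f$ be normalized, non-negative and submodular, and let $1\le c\le n$ be an integer. A deterministic algorithm approximates $f$ everywhere within a factor $3n/c+1$ in time $(en/c)^{2c}\,\mathrm{poly}(n)$.*

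**Proof.** There are at most $(en/c)^c$ sets of size at most $c$, which gives the time bound. Define

$$M(S)=\max\{g(I,J):I\subseteq S,\ J\subseteq\bar S,\ |I|,|J|\le c\},\qquad\hat f(S)=\max\{\pi(S),\ \kappa(\bar S),\ M(S)\}.$$

Then $\hat f\le f$ by (G1) and Lemma 5(a).

For the other inequality we may assume $\emptyset\ne S\ne[n]$. List $S$ in non-increasing order of $\pi$. Cut the list into consecutive non-empty blocks $I_0,\dots,I_d$, each of size $c$ except that the last may be smaller. Cut $\bar S$ into $J_0,\dots,J_{d'}$ in the same way, using $\kappa$. Note that $d+d'\le n/c$.

Give each block the largest weight of its elements. For $i\ge1$, the weight of $I_i$ is at most $\pi(I_{i-1})/c$, and the weight of $J_i$ is at most $\kappa(J_{i-1})/c$. Apply Lemma 4 to the blocks other than $I_0$ and $J_0$, with $\gamma$ the value of $g$ on unions of blocks. Its hypothesis holds by Lemma 5(b), so

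$$g(S\setminus I_0,\ \bar S\setminus J_0)\ \le\ \frac{n-1}{c}\big(\pi(S)+\kappa(\bar S)\big)\ \le\ \frac{2n}{c}\hat f(S).$$

Subadditivity now gives

$$f(S)\ \le\ \sum_{j=0}^{d'}g(I_0,J_j)+\sum_{i=1}^{d}g(I_i,J_0)+g(S\setminus I_0,\ \bar S\setminus J_0)\ \le\ \Big(\frac nc+1\Big)M(S)+\frac{2n}{c}\hat f(S).\qquad\square$$

**Corollary 8** *For $2\le\alpha\le n$, Problem 1 can be solved deterministically with $\alpha^{O(n/\alpha)}\mathrm{poly}(n)$ queries.*

**Proof.** If $\alpha<6$, query all $2^n\le\alpha^{6n/\alpha}$ sets. Otherwise apply Theorem 7 to $f^+$ with $c=\lceil6(n+2)/\alpha\rceil$. The factor is at most $\alpha/2+1\le\alpha$. Also $(e(n+2)/c)^{2c}\le\alpha^{2c}$, and $c=O(n/\alpha)$. $\square$

## 6 Lower Bound

We now prove that the preceding bounds are optimal up to constants. No restriction is placed on the running time or on the form of $\hat f$.

**Theorem 9** *Let $2\le\alpha\le n/8000$. Any randomized algorithm for Problem 1 with factor $\alpha$ makes, in the worst case, at least*

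$$\tfrac1{12}\,\alpha^{\lfloor n/(8000\alpha)\rfloor/7}$$

*queries. This holds even if $f$ is known to be normalized.*

For a fixed positive integer $C$ and $\alpha=n/(64000\,C)$, the bound is $\alpha^{8C/7}/12$, which exceeds $n^C$ for large $n$. So $n^C$ queries force a factor $\Omega(n/C)$. We have not optimized the constants.

The proof is in three steps.

- **Step 1.** Associate a submodular function $f_R$ with every set $R\subseteq[n]$.
- **Step 2.** Show that, for a random $R$, a fixed query is very unlikely to distinguish $f_R$ from $f_\emptyset$.
- **Step 3.** Find a set on which the two functions differ by a factor greater than $\alpha$.

The parameters are

$$t=\lceil(11\alpha)^{1/7}\rceil,\qquad c=\Big\lfloor\frac{n}{8000\alpha}\Big\rfloor,\qquad s=ct,\qquad m=ct^2,\qquad k=ct^4.$$

Since $t\ge2$, we have $1\le c\le s\le m$ and $2m\le k$. Also $t\le\frac32(11\alpha)^{1/7}$, so $t^7\le200\alpha$ and $n\ge40ct^7$. Fix a partition of $[n]$ into sets $A$ and $B$, each of size at least $20ct^7$.

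**Step 1.** Fix $R\subseteq[n]$. For a set $X$, put

$$u=\min\{|X\cap R|,\,s\},\qquad v=|X\setminus R|.$$

We start with two rank functions of truncated partition matroids, of the kind used in [9]:

$$\rho(X)=\min\{u+v,\ k\},\qquad\sigma(X)=\min\{\min\{u,c\}+v,\ k\}.$$

The elements of $R$ have total rank at most $s$ in the first and at most $c$ in the second. We split the difference into two non-negative parts, according to the size of $v$:

$$D=\rho-\sigma,\qquad E=D\cdot\min\{1,\,v/m\},\qquad H=D-E.$$

Considering the cases $u\le c$ and $u>c$ gives

$$D=\min\{(u-c)^+,\ (k-c-v)^+\}.\tag{5}$$

In particular $0\le D\le s$. If $v\le m$, then $u+v\le k$, so $D=(u-c)^+$. It follows that for all $X$,

$$H=(u-c)^+\,(1-v/m)^+.\tag{6}$$

The last ingredient is a concave function that will restore submodularity. Let

$$\delta_i=\mathbf 1[i<2k]+(2-i/m)^+,\qquad\omega(z)=\sum_{i=0}^{z-1}\delta_i,\qquad\psi(X)=\omega(u+v).$$

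The sequence $\delta_i$ is non-increasing, lies in $[0,3]$, and vanishes for $i\ge2k$. Moreover,

$$\delta_i\ge1\quad\text{for }i<2k,\qquad\qquad\delta_i-\delta_{i+1}\ge1/m\quad\text{for }i<2m.\tag{7}$$

For $X\subseteq A$ and $Y\subseteq B$, define

$$h_R(X,Y)\ =\ \rho(X)\rho(Y)\ -\ D(X)D(Y)\ +\ E(X)E(Y)\ +\ \frac1t\,\psi(X)\psi(Y),\tag{8}$$

and let $f_R(S)=h_R(S\cap A,\ B\setminus S)$. The two middle terms of (8) will cancel on typical queries. When $X$ and $Y$ lie inside $R$, the third term vanishes and the second can remove most of the first.

**Lemma 10** *For every $R\subseteq[n]$, the function $f_R$ is normalized, non-negative and submodular.*

**Proof.** Non-negativity follows from $0\le D\le\rho$. All four functions in (8) vanish on the empty set, so $f_R$ is normalized.

The functions $\rho$, $\sigma$ and $\psi$ are monotone and submodular, since each is a non-decreasing concave function of a matroid rank function. We claim that $\psi-H$ is submodular too. By (6), its marginal value for an element $a\notin X$ is

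$$\begin{cases}
\delta_{u+v}-\mathbf 1[u\ge c]\,(1-v/m)^+&\text{if }a\in R\text{ and }u<s,\\
0&\text{if }a\in R\text{ and }u=s,\\
\delta_{u+v}+\mathbf 1[v<m]\,(u-c)^+/m&\text{if }a\notin R.
\end{cases}$$

It suffices to show that these values do not increase with $u$ or with $v$. Note that $v<m$ implies $u+v<2m$, so both parts of (7) then apply to $i=u+v$.

The first expression is non-increasing in $u$. It is also non-negative by (7), so the passage to $u=s$ does not increase it. When $v$ grows by one, its second term increases by at most $1/m$, and only if $v<m$. In that case $\delta_{u+v}$ falls by at least $1/m$.

The third expression is non-increasing in $v$. When $u$ grows by one, its second term again increases by at most $1/m$, and only if $v<m$. This is offset in the same way, which proves the claim.

We now verify (2) for $f_R$.

*Case 1: both elements lie in $A$, or both lie in $B$.* Complementing the argument preserves submodularity, and (8) treats $X$ and $Y$ alike. So it is enough to show that $h_R(\cdot,Y)$ is submodular for fixed $Y$. Let primes denote values at $Y$. Substituting $E=D-H$ and $D=\rho-\sigma$ in (8), we get

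$$h_R(\cdot,Y)\ =\ (\rho'-H')\,\rho\ +\ H'\,\sigma\ +\ E'\,(\psi-H)\ +\ (\psi'/t-E')\,\psi.$$

The four functions on the right are submodular. The first three coefficients are non-negative because $\rho'\ge D'\ge H'\ge0$ and $E'\ge0$. So is the fourth, because

$$E'\ \le\ s\min\{1,\,v'/m\}\ =\ \min\{m,v'\}/t\ \le\ \psi'/t.$$

*Case 2: $a\in A$ and $b\in B$.* Put $X=S\cap A$ and $Y=B\setminus(S+b)$. Let $\Delta$ denote the change in a function when $a$ is added to $X$, and $\Delta'$ the change when $b$ is added to $Y$. The left side of (2) minus the right side equals

$$\Gamma\ =\ \Delta\rho\,\Delta'\rho\ -\ \Delta D\,\Delta'D\ +\ \Delta E\,\Delta'E\ +\ \frac1t\,\Delta\psi\,\Delta'\psi.$$

We always have $\Delta\rho\ge0$ and $\Delta\psi\ge0$. In addition, adding an element is of at least one of the following types:

- (I) $\ 0\le\Delta E\le\Delta D\le\Delta\rho$;
- (II) $\ \Delta D=0$, $\ 0\le\Delta E\le1/t$, and $\Delta\psi\ge1$;
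- (III) $\ \Delta D=\Delta E=-1$, and $\Delta\psi\ge1$.

Indeed, if $a\in R$, then $v$ is unchanged, $\Delta D\ge0$ by (5), and $\Delta D=\Delta\rho-\Delta\sigma\le\Delta\rho$. This gives type (I). If $a\notin R$ and $v<m$, then $D=(u-c)^+$ both before and after the addition, and $\Delta E=D/m\le s/m=1/t$. With (7), this gives type (II). If $a\notin R$ and $v\ge m$, then $\Delta E=\Delta D\in\{0,-1\}$ by (5). The value $0$ gives type (I). The value $-1$ requires $v<k$, hence $u+v<2k$, and gives type (III). The same classification applies to $b$.

If neither addition has type (III), then $\Delta D\,\Delta'D\le\Delta\rho\,\Delta'\rho$ and $\Delta E\,\Delta'E\ge0$, so $\Gamma\ge0$. Otherwise we may assume by symmetry that the addition of $a$ has type (III). Then

$$\Gamma\ \ge\ \Delta'D-\Delta'E+\Delta'\psi/t,$$

and the right side is non-negative for each of the three types. $\square$

**Step 2.** When $R=\emptyset$ we have $D=E=0$, so

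$$h_\emptyset(X,Y)=\min\{|X|,k\}\cdot\min\{|Y|,k\}+\frac1t\,\omega(|X|)\,\omega(|Y|).\tag{9}$$

From now on, let $R$ be the union of uniformly random $k$-element subsets of $A$ and of $B$.

**Lemma 11** *For each fixed $S\subseteq[n]$, we have $\Pr[f_R(S)\ne f_\emptyset(S)]\le4t^{-c}$.*

**Proof.** Call a set $X$ *typical* if it satisfies both of the following conditions:

- (T1) $\ |X\cap R|\le s$ or $|X\setminus R|\ge2k$;
- (T2) $\ |X\cap R|\le c$ or $|X\setminus R|\ge m$.

Under (T1), either $u+v=|X|$ or both numbers are at least $2k$. Thus $\rho(X)=\min\{|X|,k\}$ and $\psi(X)=\omega(|X|)$. Under (T2), equation (6) gives $H(X)=0$, so $D(X)=E(X)$. Hence (8) and (9) agree whenever $X$ and $Y$ are both typical.

Fix $X\subseteq A$; the argument for subsets of $B$ is the same. Any given $j$ elements of $A$ all lie in $R$ with probability at most $(k/|A|)^j\le(20t^3)^{-j}$. Suppose that $|X\cap R|>j$ and $|X\setminus R|<\ell$. Then the smallest $\min\{|X|,\ell+j\}$ elements of $X$ include $j$ elements of $R$. A union bound gives

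$$\Pr\big[\,|X\cap R|>j\text{ and }|X\setminus R|<\ell\,\big]\ \le\ \binom{\ell+j}{j}(20t^3)^{-j}\ \le\ \Big(\frac{e(\ell+j)}{20\,t^3j}\Big)^{j}.$$

With $(\ell,j)=(2k,s)$, this bounds the probability that (T1) fails by $(3e/20)^s\le2^{-ct}\le t^{-c}$. With $(\ell,j)=(m,c)$, it bounds the probability that (T2) fails by $(e/(10t))^c\le t^{-c}$. Summing over the two conditions and the two sets $S\cap A$ and $B\setminus S$ proves the lemma. $\square$

**Step 3.** Let $S_R=(A\cap R)\cup(B\setminus R)$, which corresponds to $X=A\cap R$ and $Y=B\cap R$. Both sets have $u=s$ and $v=0$. On each of them, $\rho=s$, $D=s-c$, $E=0$ and $\psi\le3s$. Therefore

$$f_R(S_R)\ \le\ s^2-(s-c)^2+\frac{9s^2}{t}\ <\ 11c^2t,\qquad\qquad f_\emptyset(S_R)\ \ge\ k^2\ =\ c^2t^8.\tag{10}$$

Since $t^7\ge11\alpha$, this gives $f_\emptyset(S_R)>\alpha f_R(S_R)$.

**Proof (of Theorem 9).** Suppose that an algorithm with factor $\alpha$ makes at most $Q$ queries. Run it on $f_\emptyset$ and on $f_R$ with the same random bits, chosen independently of $R$. The queries in the first run do not depend on $R$. By Lemma 11, with probability at least $1-4Qt^{-c}$ the two functions agree on all of these queries. The two runs then coincide and return the same $\hat f$.

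That output cannot be correct for both inputs, since this would give

$$f_\emptyset(S_R)\ \le\ \alpha\hat f(S_R)\ \le\ \alpha f_R(S_R).$$

Each run fails with probability at most $1/3$, so $1-4Qt^{-c}\le2/3$. Thus $Q\ge t^c/12\ge\alpha^{c/7}/12$. $\square$

## 7 Applications

### 7.1 Constrained Minimization

Consider minimizing a non-negative submodular function $f$ over a known non-empty family $\mathcal F\subseteq2^{[n]}$. We count only queries, as a search through $\mathcal F$ may take exponential time. For monotone $f$, the results of [9] give a factor $O(\sqrt n\log n)$ for every $\mathcal F$. Without monotonicity, two cardinality constraints already force a linear factor.

**Corollary 12** *For every known $\mathcal F$, polynomially many queries suffice to minimize a non-negative submodular function over $\mathcal F$ within a factor $2(n+1)$. Every randomized algorithm with polynomially many queries and success probability $2/3$ has factor $\Omega(n)$, even when $\mathcal F$ consists of the bases of a partition matroid with two classes.*

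**Proof.** For the upper bound, return a minimizer over $\mathcal F$ of the function $\hat f$ from Theorem 6.

For the lower bound, use the parameters of Section 6 and let

$$\mathcal F=\{S:\ |S\cap A|=k,\ \ |S\cap B|=|B|-k\}.$$

This family contains $S_R$, and $f_\emptyset\ge k^2$ on all of it. Run an algorithm with $Q$ queries on $f_R$, and regard its output $S$ as one more query. As in the proof of Theorem 9, $f_R(S)=f_\emptyset(S)$ with probability at least $1-4(Q+1)t^{-c}$. By (10), $S$ is then not an $\alpha$-approximate solution.

Success probability $2/3$ thus requires $Q+1\ge t^c/6$. For $Q\le n^C$ and large $n$, this fails at $\alpha=n/(64000\,C)$. $\square$

### 7.2 Submodular Functions of Integer Variables

A function on $\{0,\dots,L\}^n$ is submodular if $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The usual encoding as a set function has $nL$ elements, and so leads to a factor $O(nL)$. In fact the range of the variables affects only the running time.

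**Theorem 13** *A non-negative submodular function on $\{0,\dots,L\}^n$ can be approximated everywhere within a factor $2(n+2)$ in deterministic time $\mathrm{poly}(n,L)$.*

The proof is in Appendix A.2. The query bound of Theorem 9 also holds here for every $L\ge1$, since $x\mapsto f_R(\{i:x_i\ge1\})$ is submodular.

## A Appendix

### A.1 Proof of Lemma 2

Let $\mu=f(\emptyset)+f([n])$. For $S\subseteq[n+2]$, write $Z=S\cap[n]$ and define

$$f^+(S)=f(Z)+\mathbf 1[n+1\notin S]\,\big(\mu|Z|-f(\emptyset)\big)+\mathbf 1[n+2\in S]\,\big(\mu(n-|Z|)-f([n])\big).$$

The terms containing $\mu$ form the cut function of the arcs $i\to n+1$ and $n+2\to i$, for $i\in[n]$, each of weight $\mu$. The other added terms are modular. So $f^+$ is submodular.

The second summand can be negative only if $Z=\emptyset$, and the third only if $Z=[n]$. At most one of them is therefore negative, and a negative one equals $-f(Z)$. Hence $f^+\ge0$. Substitution gives $f^+(\emptyset)=f^+([n+2])=0$ and $f^+(Z\cup\{n+1\})=f(Z)$. $\square$

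### A.2 Proof of Theorem 13

We first need a replacement for the minimum-norm base. Let $[0,y]$ denote the set of integer vectors between $0$ and $y$. Let $r$ be a non-decreasing submodular function on $[0,y]$ with $r(0)=0$. Given numbers $0=W(i,0)\le W(i,1)\le\dots\le W(i,y_i)$ for each coordinate $i$, put

$$W(x)=\sum_iW(i,x_i),\qquad\qquad x^\theta_i=\max\{\ell:W(i,\ell)\le\theta\}\quad(\theta\ge0).$$

Call $W$ a *level table* for $r$ if $W(x)\le r(x)$ for all $x$, with equality at $x^\theta$ for every $\theta\ge0$.

**Lemma 14** *(a) A level table for $r$ can be computed in time polynomial in $n$ and $\|y\|_1$.*

*(b) Let $r'$ be another such function, on $[0,y']$ with $y'\le y$, and suppose that $r'-r$ is non-decreasing on $[0,y']$. Then any level tables $W$ for $r$ and $W'$ for $r'$ satisfy $W(i,\ell)\le W'(i,\ell)$ for all $i$ and all $\ell\le y'_i$.*

**Proof.** (a) Start with $W=0$ and $\theta=0$, and maintain $W\le r$. Call a point *tight* if $W$ and $r$ agree there. The function $r-W$ is non-negative, submodular and zero at $0$, so there is a largest tight point $x$. We also maintain that every entry is at most $\theta$, and that $W(i,\ell)=\theta$ for $\ell>x_i$.

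While $x\ne y$, raise $\theta$ and all entries $W(i,\ell)$ with $\ell>x_i$ by

$$\min_{z\not\le x}\ \frac{r(z)-W(z)}{d(z)},\qquad\text{where }d(z)=|\{i:z_i>x_i\}|.$$

This amount is positive, and the increase preserves $W\le r$. The point $x$ stays tight and some $z\not\le x$ becomes tight, so the largest tight point grows. There are thus at most $\|y\|_1$ phases. In the final table, each $x^\theta$ is one of the successive largest tight points. So the final table is a level table.

A submodular function on a box can be minimized in time polynomial in $n$ and $\|y\|_1$, by viewing the box as a ring family on $\|y\|_1$ elements [16]. The largest tight point is found by minimizing $r-W$ over the sub-boxes $\{z:z_i\ge\ell\}$. The minimum ratio is found by the discrete Newton method, applied to the submodular functions $r-W-\lambda d$. This takes $O(n)$ minimizations, since the denominators lie in $\{1,\dots,n\}$.

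(b) Suppose that some entries satisfy $W'(i,\ell)<W(i,\ell)$, and let $\theta$ be the least value of $W'$ at such an entry. Let $x$ and $x'$ be the points $x^\theta$ of the tables $W$ and $W'$. Then $Z=\{i:x'_i>x_i\}$ is non-empty. As in Lemma 3,

$$\begin{aligned}
\sum_{i\in Z}\big(W(i,x'_i)-W(i,x_i)\big)&\le r(x\vee x')-r(x)\ \le\ r(x')-r(x\wedge x')\\
&\le r'(x')-r'(x\wedge x')\ \le\ \sum_{i\in Z}\big(W'(i,x'_i)-W'(i,x_i)\big).
\end{aligned}$$

For $i\in Z$ we have $W(i,x'_i)>\theta\ge W'(i,x'_i)$. We also have $W(i,x_i)\le W'(i,x_i)$, since otherwise $W'(i,x_i)<W(i,x_i)\le\theta$, contrary to the choice of $\theta$. Each term of the first sum thus exceeds the corresponding term of the last, a contradiction. $\square$

**Proof (of Theorem 13).** We allow the coordinates to have different ranges, and write $\top$ for the largest point of the domain. The construction of Appendix A.1 still works, with two new binary coordinates and with $\|z\|_1$ and $\|\top-z\|_1$ in place of $|Z|$ and $n-|Z|$. It therefore suffices to obtain the factor $2n$ when $f(0)=f(\top)=0$.

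For $x\le y$, let $r_y(x)=\min\{f(z):x\le z\le y\}$. The argument for (G2) gives

$$r_y(x)+r_{y'}(x')\ \ge\ r_{y\vee y'}(x\vee x')+r_{y\wedge y'}(x\wedge x').$$

Hence $r_y$ is submodular on $[0,y]$, and $r_{y'}-r_y$ is non-decreasing on $[0,y']$ whenever $y'\le y$. Clearly $r_y$ is non-decreasing and $r_y(0)=0$. Let $W^y$ be a level table for $r_y$. Let $y(j,\ell)$ be the point $\top$ with its $j$th coordinate replaced by $\ell$. The algorithm computes $W^{y(j,\ell)}$ for all $j$ and $\ell$.

Given a point $z$, define

$$\pi_i=\max_j\ W^{y(j,z_j)}(i,z_i).$$

Since $z\le y(j,z_j)$, Lemma 14(b) gives $\pi_i\le W^z(i,z_i)$. Thus $\sum_i\pi_i\le r_z(z)=f(z)$. Define weights $\kappa_j$ by the same construction, applied to the function $x\mapsto f(\top-x)$ and the point $\top-z$. Then $\sum_j\kappa_j\le f(z)$ as well.

For arbitrary $X,Y\subseteq[n]$, let

$$\gamma(X,Y)=\min\{f(x):\ x_i\ge z_i\ \ \forall i\in X,\quad x_j\le z_j\ \ \forall j\in Y\}.$$

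This function vanishes if either argument is empty, and $\gamma([n],[n])=f(z)$. Taking the join or the meet of two minimizers shows that it is subadditive in each argument.

Fix $j$ and a non-empty $X$, and put $y=y(j,z_j)$ and $\theta=\max_{i\in X}\pi_i$. The point $x^\theta$ of the table $W^y$ has $x^\theta_i\ge z_i$ for all $i\in X$. Therefore

$$\gamma(X,\{j\})\ \le\ r_y(x^\theta)\ =\ W^y(x^\theta)\ \le\ n\theta.$$

By symmetry, $\gamma(\{i\},Y)\le n\max_{j\in Y}\kappa_j$. Lemma 4, applied to two copies of $[n]$, gives $f(z)\le n\big(\sum_i\pi_i+\sum_j\kappa_j\big)$. So $\hat f(z)=\frac12\big(\sum_i\pi_i+\sum_j\kappa_j\big)$ satisfies $\hat f\le f\le2n\hat f$. $\square$
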